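# Scaling Laws for Minimum Cost Routing Under a Reconfiguration Frequency Constraint

Claude

*Autonomous unpublished manuscript*

***Abstract*— A network controller that may reroute established demands in only a fraction $h$ of the time slots pays more than the current minimum cost flow. We determine the order of this excess, optimizing both connection setup and reconfiguration over all causal policies. The network is arbitrary but fixed. Arrivals are Poisson, holding times are exponential, each demand has an uncapacitated fallback route, and capacities and arrival rates are scaled by $n$. For $h\ge n^{-1/3}$, the least mean excess is bounded, of order $\log(1/h)$, or of order $h^{-1/2}$, and finitely many linear programs decide which. At almost every load, and also when optimal routings are unique, the same holds for all $h$, with $\min(n,1/h)$ in place of $1/h$. In the remaining networks, rare reconfiguration produces two further laws, $1/(h\sqrt n)$ and $1/(h^2n^{3/2})$. Up to an additive logarithm, there are no others for $h\ge n^{-5/6}$. Finally, setting up connections on cheapest paths can force an excess of order $\min(n,1/h)$, however reconfigurations are timed, in a network where the logarithm of this quantity is achievable.**

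***Index Terms*— Software defined networking, reconfiguration, multi-commodity flow, loss networks, stochastic control.**

## I. Introduction

A Software-Defined Network (SDN) controller can keep routing cheap in two ways. It chooses the path of each new demand, and it can reroute the demands already in service. The second action disturbs traffic, so operators ration it.

Destounis, Paris, Maggi, Paschos and Leguay [1] asked how to minimize routing cost when reconfiguration is allowed in at most a fraction $h$ of the time slots. They represent the network by a scalar autoregressive process, in which each change of demand adds a fixed amount to the optimality gap. They then find near-optimal reconfiguration times within a restricted class of policies. This model cannot tell what a given budget must cost in a given network, because the real jumps of the gap depend on how demands were placed. The survey [2] lists the trade-off between update frequency and performance as a direction for research.

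In this paper we study the question on the flow problem itself. We fix any network with Poisson arrivals, exponential holding times and a fallback route for each demand, and we scale capacities and traffic by $n$. We ask *how close a causal controller can stay to the current optimum under a given reconfiguration frequency.* Our answers hold up to factors that depend on the network but not on $n$ or $h$.

1. For $h\ge n^{-1/3}$, the optimal gap obeys one of three laws: bounded, $\log(1/h)$ or $h^{-1/2}$. No nondegeneracy assumption is needed. At almost every load, or when optimal routings are unique, the classification extends to $h=0$, with $1/h$ capped at $n$ (Theorem 2).
2. In other networks, two more laws can appear when $h$ is below $n^{-1/2}$. We characterize the networks that follow them. The list is then complete, up to an additive logarithm, for $h\ge n^{-5/6}$ (Theorem 3).
3. Timing cannot compensate for poor setup. With the cheapest-path setup used in [1], one link can have a gap of order at least $\min(n,1/h)$ under every reconfiguration rule, although the optimal gap is logarithmic (Proposition 12).

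All the laws come from one asymmetry. The controller can quickly fill any route by sending arrivals to it. It can also quickly thin out a heavily used route by withholding arrivals. A lightly used route, however, has few departures, so only a reconfiguration can empty it quickly. The cost of rationing therefore depends on whether following the optimum requires removing traffic from lightly used routes.

## II. System Model

### A. System Architecture

There are $d$ demand classes. Class $k$ has a finite set $\mathcal P_k$ of routes, such as all paths between two nodes. A demand on route $p$ occupies $A_{ep}\ge0$ units of link $e$ and costs $c_p$ per unit time. Link $e$ has capacity $nb_e$, where $b_e>0$ and $n$ is a positive integer. Each class has an *overflow route* $o_k\in\mathcal P_k$ that uses no capacity. It represents leased transit or rejection at a penalty.

Class $k$ demands arrive as a Poisson process of rate $n\lambda_k$ and stay for exponential times of rate $\mu_k$, all independently. The rates are positive and known, and $\rho_k=\lambda_k/\mu_k$. Each demand uses one route at a time.

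Let $X_p(t)$ count the demands on route $p$. We require $AX(t)\le nb$. With $B$ the class–route incidence matrix, the class populations are $N(t)=BX(t)$. They do not depend on the controller, and we take them to be stationary. Their fluctuation
$$V(t)=N(t)-n\rho$$
has order $\sqrt n$.

As in [1], the controller has two actions. At *connection setup*, it gives an arriving demand a route with enough capacity. At a *reconfiguration*, it may reroute all active demands.

### B. Min-Cost Optimization

For a load vector $\rho'$, the minimum cost multi-commodity flow has value
$$\Phi(\rho')=\min\{c\cdot x:\ x\ge0,\ Bx=\rho',\ Ax\le b\}.\tag{1}$$
The optimality gap is
$$Q(t)=c\cdot X(t)-n\Phi(N(t)/n)\ge0.$$

The load $\rho$ is *regular* if $\Phi$ is differentiable at $\rho$. Since $\Phi$ is piecewise linear, all loads outside finitely many hyperplanes are regular. The network has *no ties* if (1) has a unique optimal solution for all $\rho'$ near $\rho$.

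### C. Response to Demand Changes

Fix $x^\circ$ in the relative interior of the optimal set of (1) at $\rho$. Routes with $x^\circ_p>0$ are *core* routes. The others are *marginal* and form the set $\mathcal M$. Let $\mathcal T$ be the set of links saturated by $x^\circ$. The best response to a small change $v$ of the load solves
$$\varphi(v)=\min\{c\cdot z:\ Bz=v,\ A_{\mathcal T}z\le0,\ z_{\mathcal M}\ge0\}.\tag{2}$$
Denote its optimal set by $Z(v)$.

The function $\varphi$ is finite, convex, positively homogeneous and piecewise linear. Its full-dimensional cones of linearity are called *cells*, and their facets are called *walls*. A regular load has one cell and no walls.

For each cell or wall $\sigma$, fix $v_\sigma$ in its relative interior with $|v_\sigma|\le1$, and fix $z_\sigma$ in the relative interior of $Z(v_\sigma)$. Let $\mathcal T_\sigma\subseteq\mathcal T$ and $\mathcal M_\sigma\subseteq\mathcal M$ index the inequalities of (2) that are tight at $z_\sigma$. These sets depend only on $\sigma$ (Appendix A). The best response to a further change $u$ solves
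$$\varphi_\sigma(u)=\min\{c\cdot\zeta:\ B\zeta=u,\ A_{\mathcal T_\sigma}\zeta\le0,\ \zeta_{\mathcal M_\sigma}\ge0\}.\tag{3}$$
Denote its optimal set by $Z_\sigma(u)$.

*Definition 1:* A cell or wall $\sigma$ is

- *free* if, for every $u$, some $\zeta\in Z_\sigma(u)$ has $\zeta_{\mathcal M}=0$;
- *hard* if, for some $u$, the following system has no solution:
$$\zeta\in Z_\sigma(u),\qquad \eta\in Z_\sigma(0),\qquad 0\le\zeta_{\mathcal M}\le\eta_{\mathcal M};\tag{4}$$
- *soft* if it is neither free nor hard.

A class is *captive* in a cell $\sigma$ if each of its routes lies in $\mathcal M_\sigma$ or uses a link of $\mathcal T_\sigma$.

In a free cell, the optimum can be followed without touching the marginal routes. System (4) says that it can be followed through the change $u$ and back by only adding traffic to them. By (G5) in Appendix A, it suffices to test $2d$ directions $u$ for each $\sigma$.

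## III. Control Problem Formulation

A time slot has length $1/n$, so it contains a bounded mean number of arrivals and departures. A policy is any causal rule, possibly randomized, for setup and reconfiguration. It knows neither future arrivals nor residual holding times, and its computations take no time. Let $\mathcal R(T)$ count its reconfigurations up to time $T$.

*Problem (Minimum Gap at Frequency $h\in[0,1]$):*
$$\Gamma(n,h)=\inf\ \limsup_{T\to\infty}\frac1T\int_0^T\mathbb E\,Q(t)\,dt
\quad\text{s.t.}\quad \limsup_{T\to\infty}\frac{\mathbb E\,\mathcal R(T)}{nT}\le h .$$

We write
$$f=1+hn,\qquad m=n/f .$$
Thus $m$ is within a factor of two of $\min(n,1/h)$. The letters $C,K$ (large) and $\kappa$ (small) denote positive constants that depend only on $A,B,b,c,\lambda,\mu$. The symbol $\asymp$ means equality up to such factors. Since $\Gamma\le Cn$, the proofs may assume that $n$ is large.

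*Theorem 2 (Three Laws):* Suppose that (a) $h\ge n^{-1/3}$, or (b) the load is regular, or (c) the network has no ties. Then
$$1+\Gamma(n,h)\asymp\begin{cases}\sqrt m&\text{if some cell is hard,}\\ \log(2+m)&\text{if no cell is hard and some cell has a captive class,}\\ 1&\text{otherwise.}\end{cases}$$

*Theorem 3 (Rare Reconfigurations):* For an arbitrary network, let
$$\gamma=\begin{cases}1/2&\text{if some cell is hard,}\\ 1&\text{if no cell is hard and some cell is soft,}\\ 2&\text{if all cells are free and some wall is hard,}\\ 3&\text{otherwise.}\end{cases}$$
Then, for all $n$ and $h$,
$$\Gamma(n,h)\le C\big(\sqrt n\,f^{-\gamma}+\log(2+m)\big).$$
If $\gamma\le2$, then also $1+\Gamma(n,h)\ge\kappa\sqrt n\,f^{-\gamma}$.

Both theorems are proved at the end of Section V, and Section VI shows that every case occurs. For $h\ge n^{-5/6}$ we have $\sqrt n f^{-3}\le1$. In that range, Theorem 3 determines the order of $\Gamma$ for every network, up to the additive logarithm.

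Irregular loads have measure zero, but an operator who buys just enough capacity for the forecast traffic operates at one.

*Corollary 4 (Exactly Dimensioned Networks):* Suppose that $\rho$ can be carried entirely on the cheapest routes of each class, but some loads arbitrarily near $\rho$ cannot. Then $1+\Gamma\asymp\sqrt m$ for all $n$ and $h$.

*Proof:* Let $\underline c_k=\min_{p\in\mathcal P_k}c_p$. Every core route is a cheapest route, and $\varphi$ has gradient $\pi\ne\underline c$ on some cell $\sigma$. Choose $u$ with $(\pi-\underline c)\cdot u<0$. Every $\zeta\in Z_\sigma(u)$ satisfies
$$\sum_k\sum_{p\in\mathcal P_k\cap\mathcal M}(c_p-\underline c_k)\zeta_p=(\pi-\underline c)\cdot u<0 .$$
So $\zeta_{\mathcal M}\ge0$ is impossible, and $\sigma$ is hard. Apply Lemmas 5 and 10 below. ∎

## IV. Control Policies

### A. Vacancy Policy (VP)

The first policy works in every network.

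> **Vacancy Policy, for $hn\ge1$**
>
> **Reconfiguration.** Every $1/(hn)$ time units, round down an optimal flow and put the remaining demands on overflow routes. Call the result $X^0$.
>
> **Setup.** Use a route with $X_p<X^0_p$ if the class has one. Otherwise use overflow.

*Lemma 5:* For every network, $n$ and $h$, we have $\Gamma\le C\sqrt m$.

*Proof:* See Appendix C, which also treats $hn<1$. ∎

### B. Tracking Policy (TP)

To do better, we separate the choice of a target flow from the task of following it. Let $\mathbf 1_p$ be the unit vector of route $p$, and put
$$\nu=\tfrac12\min\{\mu_kx^\circ_p:\ p\in\mathcal P_k\text{ is core},\ 1\le k\le d\},\qquad z^+=\sum_k\rho_k\mathbf 1_{o_k}-x^\circ .$$
The direction $z^+$ creates spare capacity, since $Bz^+=0$, $A_{\mathcal T}z^+=-b_{\mathcal T}$ and $z^+_{\mathcal M}\ge0$.

*Definition 6:* A *plan* is a causal process $z(t)$, together with *reset* times chosen among the jump times of $V$, such that:

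1. $z(t)$ is feasible for (2) at $v=V(t)$, and $|z(t)|\le C(|V(t)|+\sqrt n)$.
2. If $(s,t]$ contains no reset, then $z_{\mathcal M}(s)\le z_{\mathcal M}(t)$ and
$$|z(t)-z(s)|\le C|V(t)-V(s)|+\nu n(t-s)/2 .$$

The *error* of the plan is $c\cdot z(t)-\varphi(V(t))$.

> **Tracking Policy**
>
> **Target.** Set $\hat x(t)=nx^\circ+z(t)+\ell z^+$, where $\ell=K\log(2+m)$.
>
> **Step 1: Shadow routes.** Every demand has a shadow route, and $Y_p$ counts those with shadow route $p$. An arrival at time $t$ receives a route of its class with $Y_p<\hat x_p(t)$. One exists because $B\hat x=N$. At time 0 and at each reset, erase all shadow routes and assign them again, one at a time, by this rule.
>
> **Step 2: Setup.** Put the arrival on its shadow route if $AY\le nb$ after Step 1. Otherwise use overflow.
>
> **Step 3: Reconfiguration.** Reconfigure at each reset and at each tick of an independent Poisson clock of rate $hn/2$. Put all demands on their shadow routes. Then move demands from overloaded links to overflow, one at a time, until the flow is feasible.

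A demand is always on its shadow route or on overflow, so TP respects capacities.

*Lemma 7:* If a plan has long-run reset rate at most $hn/2$ and long-run mean error $\bar e$, then $\Gamma\le\bar e+C\log(2+m)$.

*Proof:* See Appendix D. ∎

### C. Construction of Plans

Our plans consist of phases separated by resets. There are three kinds.

- *Hold:* freeze the marginal flows and keep a capacity margin proportional to the distance that $V$ may travel.
- *Follow:* in a free cell, remain exactly optimal by changing core flows only.
- *Ratchet:* near a cell or wall that is not hard, follow $V$ in small steps, using (4) to make every change of a marginal flow an increase. Reset when there is no room for further increases.

The choice depends on the distance of $V$ from the walls and from their boundaries.

*Lemma 8:* Let $K_0$ be large enough, and let $K_0\log(2+m)\le\delta\le\sqrt n$. There are plans with the following bounds.

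| | Assumption | Reset rate | Mean error |
|---|---|---|---|
| (i) | no hard cell | $f/8+C\sqrt n/\delta$ | $C\delta$ |
| (ii) | all cells free | $C\sqrt n/\delta$ | $C\delta^2/\sqrt n$ |
| (iii) | all cells free, no hard wall | $f/8+C(\sqrt n/\delta)^{1/2}$ | $C\delta(\delta/\sqrt n)^{1/2}$ |

*Proof:* See Appendix E. ∎

### D. Quota Policy (QP)

When no class is captive, each class has a route that absorbs bursts at no extra cost. QP puts quotas on all the other routes and needs no logarithmic margin.

*Lemma 9:* Suppose that no cell is hard and no cell has a captive class. If the load is regular or $h\ge n^{-1/3}$, then $\Gamma\le C$.

*Proof:* Appendix F specifies and analyzes the policy. ∎

## V. Lower Bounds

*Lemma 10:* For all $n$ and $h$, the quantity $1+\Gamma$ is at least

- (a) $\kappa\sqrt{n/f}$ if some cell is hard;
- (b) $\kappa\sqrt n/f$ if some cell is not free;
- (c) $\kappa\sqrt n/f^2$ if some wall is hard.

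*Lemma 11:* If some cell has a captive class, then $1+\Gamma\ge\kappa\log(2+m)$ for all $n$ and $h$.

Both lemmas are proved in Appendix G. The first uses round trips of $V$ that are too frequent for the budget. The second uses bursts of arrivals.

*Proof of Theorem 3:* Lemma 10 gives the lower bounds. Lemma 5 gives the upper bound if $\gamma=1/2$, and also if $f$ is below any fixed constant.

In the other cases, apply Lemma 8. Let $\delta$ be the maximum of $K_0\log(2+m)$ and $K\sqrt n/f$ when $\gamma\in\{1,2\}$. When $\gamma=3$, use $K\sqrt n/f^2$ as the second term. For large $K$, the reset rate is at most $f/4\le hn/2$. The mean error is at most $C\sqrt nf^{-\gamma}+C\log(2+m)$. Lemma 7 completes the proof. ∎

*Proof of Theorem 2:* We use facts (G1)–(G5) of Appendix A. If some cell is hard, apply Lemmas 5 and 10. Assume from now on that none is. The logarithmic lower bound is Lemma 11.

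Under (a), the logarithmic upper bound follows from Theorem 3, since $\sqrt n/f\le1$.

Under (b), take $v_\sigma=0$ and $z_\sigma=0$, so that $Z_\sigma=Z$. The single cell is free by (G3). The map in (G5) gives a plan $\zeta_\sigma(V(t))$ with no resets and no error, and Lemma 7 applies.

Under (c), $Z(v)$ is a single point $z^*(v)$, which is Lipschitz in $v$ by (G1). For each cell, $Z_\sigma(0)=\{0\}$. By (G3) and (4), each $Z_\sigma(u)$ is a single point that vanishes on $\mathcal M$. Since $z_\sigma\in Z_\sigma(v_\sigma)$, we get $\mathcal M_\sigma=\mathcal M$. Hence $z^*_{\mathcal M}\equiv0$, and Lemma 7 applies to the plan $z^*(V(t))$.

It remains to treat the case of no captive class. Lemma 9 covers (a) and (b), and we show that (c) now implies (b). Let $\pi^\sigma$ be the gradient of $\varphi$ on the cell $\sigma$. Class $k$ has a core route $p$ avoiding $\mathcal T_\sigma$, so $\pi^\sigma_k=c_p$ by (G3). The vector $-\mathbf 1_p$ is feasible in (3) for any other cell $\sigma'$, so $\pi^{\sigma'}_k\ge c_p$. By symmetry all the gradients agree, and the load is regular. ∎

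## VI. Examples

All demands below have unit bandwidth and unit mean holding time. Routes are written as sets of links. They can be drawn as candidate paths in a graph by adding connecting links of ample capacity.

### A. One Link

Take one class and one link with $b=1$, where overflow costs more than the link. If $\rho\ne1$, the load is regular, the class is not captive, and the gap is bounded. If $\rho=1$, Corollary 4 gives the square-root law.

Now let two classes share this link at zero cost. Their loads are $1/2$ and $1$, and their overflow costs are $2$ and $1$. The load is regular and class 1 is captive, so $1+\Gamma\asymp\log(2+m)$. Like every regular load, this one has $\gamma=3$.

*Proposition 12:* In this two-class network, consider any policy that meets the budget and sets up each demand on its cheapest feasible route. Its long-run mean gap $\bar Q$ satisfies $1+\bar Q\ge\kappa m$.

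*Proof:* Let $I$ be the idle capacity and put $G=I+X_{o_1}$. Then $G=Q$ when $N/n$ is near $\rho$. By (F1) of Appendix B, the long-run mean of $G$ is at most $g=\bar Q+C$.

Consider $\Psi=3X_{o_1}-I$. Arrivals give it drift $3n/2$, whether or not $I=0$. Departures give it drift at least $-n-3G$. Clip $\Psi$ to $[-18g-3,\,18g+3]$. Between reconfigurations, the clipped process has drift at least
$$\tfrac32n\,\mathbb 1\{G\le6g\}-n-3G .$$
By Markov's inequality, the long-run mean of this drift is at least $n/4-3g$. The clipped process is bounded, and a reconfiguration lowers it by at most $36g+6$. Hence $n/4\le3g+(36g+6)hn$. ∎

### B. A Network With $\gamma=1$

Take four links with $b=(2,1,1,2)$.

- Class 0 has load 3. Its routes $\{1,2\}$ and $\{3,4\}$ cost 0, its routes $\{2\}$ and $\{1,3\}$ cost 1, and overflow costs 2.
- Class 1 has load 1. Its route $\{1,4\}$ costs 0, and overflow costs 5.

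Overflowing a unit of class 1 saves class 0 at most 4, so it is never optimal near $\rho$. Let $\xi_1,\xi_2\ge0$ be the flows on $\{2\}$ and $\{1,3\}$. After the zero-cost routes are filled, the cost at load $\rho+v$ is
$$2+2v_0+v_1+|v_1+\xi_2-\xi_1|+2\max(v_1,\xi_2).$$
For $v_1\le0$, the only optimum is $\xi=0$. So both routes are marginal, and this cell is free.

For $v_1>0$, the optima are $\xi_1=v_1+\xi_2$ with $0\le\xi_2\le v_1$. A change of $v_1$ forces a change of $\xi$. A rise can be followed by increasing $\xi_1$, and a fall by increasing $\xi_2$. This cell is soft.

### C. A Network With $\gamma=2$

Take four links with $b=(2,2,3,1)$. All routes other than overflow cost 0.

- Class 0 has load 2, route $\{1,2,3,4\}$, and overflow cost 1.
- Class 1 has load 1, routes $\{1,3\}$ and $\{1,4\}$, and overflow cost 2.
- Class 2 has load 1, route $\{2,3\}$, and overflow cost 2.

Near $\rho$, only class 0 overflows in an optimum. With flow $\xi\ge0$ on $\{1,4\}$, the cost is
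$$1+v_0+\max(v_1,\ v_2,\ v_1+v_2-\xi,\ \xi).$$
Thus $\varphi(v)=v_0+\max(v_1,v_2,0)$, and the optima are given by
$$\min(v_1,v_2)^+\le\xi\le\max(v_1,v_2)^+ .$$
Inside each of the three cells, $\xi$ can be kept locally constant, so the cells are free. On the wall $v_1=v_2>0$, the optimum forces $\xi=v_1$, so this wall is hard.

For example, at $h=n^{-4/5}$ the critically loaded link has a gap of order $n^{2/5}$. The last two networks have gaps of order $n^{3/10}$ and $n^{1/10}$.

## VII. Related Work

The frequency constraint and the split between setup and reconfiguration come from [1]. That paper also models the delay of an iterative solver, which we omit. Our lower bounds remain valid under any such delay. Other traffic engineering work limits reconfigurations through robust routing for clusters of traffic matrices [3] or through multi-period optimization [4]. Fixed switching costs have been studied in adversarial online convex optimization [5].

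Without reconfiguration, our model is a controlled loss network. Kelly [6] surveys these networks, including repacking. Hunt and Laws [7] prove asymptotic optimality of trunk reservation on one link. The closest quantitative result is due to Xie, Gurvich and Küçükyavuz [8]. They obtain logarithmic regret for admission control under an overload condition, with no choice of routes and no reconfiguration. Our logarithmic law at $h=0$ is of that kind. Bray [9] studies how much lookahead bounds the cost in an overloaded loss system. The contribution here is the dependence on $h$ and its classification over all networks, including degenerate ones.

Several ingredients have precedents. Logarithmic safety margins appear in [8] and [10]. A fictitious uncapacitated system guides admissions in [11]. The square-root law has the scaling of event-triggered sampling of a diffusion [12]. We know of no earlier form of the free, soft and hard classification, or of the exponents $\gamma=1$ and $\gamma=2$.

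## VIII. Conclusion and Perspectives

Under Poisson traffic with exponential holding times, the value of reconfiguration can be read from the sensitivity of the min-cost flow program. At regular loads, the optimal gap grows at most logarithmically as the budget shrinks. In exactly dimensioned networks it grows as a square root. Ties between optimal routings create intermediate laws.

Some questions remain open. For $\gamma=3$ and $h<n^{-5/6}$, Theorem 3 gives only an upper bound. Outside the hypotheses of Theorem 2, we do not always decide whether the additive logarithm is needed. We have not bounded the constants in terms of network size, and the number of cells may be exponential.

## Appendix A: Properties of the Linear Programs

Programs (2) and (3) are feasible: add a large multiple of $z^+$ to a vector supported on overflow routes. They are bounded, because a feasible direction of negative cost at $v=0$ or $u=0$ would improve $x^\circ$ or $z_\sigma$. Their values and optimal sets are positively homogeneous.

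If $v$ and $w$ lie in a common cell, then $Z(v)+Z(w)\subseteq Z(v+w)$. Any two points $v,v'$ in the relative interior of $\sigma$ satisfy $v'=\epsilon v+w$ for some $\epsilon>0$ and $w\in\sigma$. So an inequality that is slack somewhere on $Z(v)$ is slack somewhere on $Z(v')$. Thus $\mathcal T_\sigma$ and $\mathcal M_\sigma$ depend only on $\sigma$.

**(G1) Error bounds.** Hoffman's theorem [13] states that for each matrix $H$ there is $C$ such that
$$\operatorname{dist}(z,\{z':Hz'\le g\})\le C|(Hz-g)^+|$$
whenever the set is nonempty. Append the row $c\cdot z\le\varphi(v)$ to (2). It follows that a feasible point with excess cost $q$ is within $Cq$ of $Z(v)$, and that each point of $Z(v)$ is within $C|v-v'|$ of $Z(v')$. In particular, $Z(v)$ contains a point of norm at most $C|v|$. The same holds for $Z_\sigma$.

**(G2) Localization.** If $x$ is feasible for (1) at $\rho+v$, then $x-x^\circ$ is feasible for (2). The converse holds when $x-x^\circ$ is small. Hence $\Phi(\rho+v)\ge\Phi(\rho)+\varphi(v)$, with equality for small $v$.

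In the same way, there are $r_0,\kappa_0>0$ such that
$$\varphi(v_\sigma+u)=\varphi(v_\sigma)+\varphi_\sigma(u)\quad\text{for }|u|\le3r_0,$$
and $z_\sigma+\zeta\in Z(v_\sigma+u)$ whenever $\zeta\in Z_\sigma(u)$ and $|\zeta|\le\kappa_0$. For a cell, $\varphi_\sigma$ is therefore linear. For a wall, it is the maximum of two linear functions that agree on $\operatorname{span}\sigma$.

**(G3) Tangential changes.** For $w\in\operatorname{span}\sigma$,
$$Z_\sigma(w)=\{\zeta:\ B\zeta=w,\ A_{\mathcal T_\sigma}\zeta=0,\ \zeta_{\mathcal M_\sigma}=0\},\tag{5}$$
and $Z_\sigma(u+w)=Z_\sigma(u)+\zeta$ for every $u$ and every $\zeta\in Z_\sigma(w)$.

To see this, note that inequalities tight at $z_\sigma$ are tight on all of $Z(v_\sigma)$. This gives the inclusion $\subseteq$ for $w=0$. It extends to all $w$ because $Z_\sigma(w)+Z_\sigma(-w)\subseteq Z_\sigma(0)$. Conversely, let $\zeta$ satisfy the equalities. Then $\pm\zeta$ are feasible for $\pm w$, and both are optimal since $\varphi_\sigma(w)+\varphi_\sigma(-w)=0$. Translation by $\zeta$ maps feasible sets onto feasible sets, which gives the last claim.

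The same argument gives $Z(0)=\{z:Bz=0,\ A_{\mathcal T}z=0,\ z_{\mathcal M}=0\}$.

**(G4) Room.** Suppose that $\sigma$ contains the ball of radius $\Lambda$ about $w$ in $\operatorname{span}\sigma$. Then there is $z^w$, of norm at most $C(|w|+\Lambda)$, such that
$$z^w+\zeta\in Z(w+u)\quad\text{whenever }\zeta\in Z_\sigma(u),\ |\zeta|\le\kappa_0\Lambda .$$
Moreover, $z^w$ has slack at least $\kappa\Lambda$ on $\mathcal T\setminus\mathcal T_\sigma$.

Take $z^w=\Lambda z_\sigma+z'$, where $z'$ is the least-norm point of $Z(w-\Lambda v_\sigma)$. By (G2), $\Lambda z_\sigma+\zeta\in Z(\Lambda v_\sigma+u)$. After decreasing $\kappa_0$ if necessary, $\Lambda v_\sigma+u$ lies in a cell containing $\sigma$. That cell also contains $w-\Lambda v_\sigma$, so the two optimal solutions add.

**(G5) Selections.** If $\sigma$ is not hard, there are $\eta_\sigma\in Z_\sigma(0)$ and a Lipschitz map $\zeta_\sigma(u)\in Z_\sigma(u)$, with $\zeta_\sigma(0)=0$, such that
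$$|\zeta_{\sigma,p}(u)-\zeta_{\sigma,p}(u')|\le|u-u'|\,\eta_{\sigma,p}\qquad(p\in\mathcal M).\tag{6}$$
If $\sigma$ is free, $\zeta_\sigma$ can be chosen to vanish on $\mathcal M$.

Choose an orthonormal basis of $\mathbb R^d$ that extends one of $\operatorname{span}\sigma$. Let $(\zeta^{i\pm},\eta^{i\pm})$ solve (4) for plus and minus the $i$th basis vector. In these coordinates, put
$$\zeta_\sigma(u)=\sum_i(u_i^+\zeta^{i+}+u_i^-\zeta^{i-}),\qquad\eta_\sigma=\sum_i(\eta^{i+}+\eta^{i-}).$$
The map is optimal because $\varphi_\sigma$ is linear on each orthant, and (6) follows from (4). In the free case, choose the $\zeta^{i\pm}$ to vanish on $\mathcal M$.

**(G6) Actual states.** Every feasible state satisfies $|X_{\mathcal M}|\le C(|V|+Q)$. For $|V|\le\kappa n$, apply (G1)–(G3) to $X-nx^\circ$. Otherwise, use $|X|\le C|V|$.

If $|V-\sqrt n v_\sigma|\le3r_0\sqrt n$, then $X-nx^\circ-\sqrt nz_\sigma$ is feasible for (3) and has excess cost $Q$, by (G2). Hence
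$$\operatorname{dist}\big(X-nx^\circ-\sqrt nz_\sigma,\ Z_\sigma(V-\sqrt nv_\sigma)\big)\le CQ.\tag{7}$$

## Appendix B: Properties of the Demand Process

The coordinates of $N$ are independent reversible birth–death processes with Poisson marginals. The drift of $V_k$ is $-\mu_kV_k$, and the total jump rate is at most $C(n+|V|)$.

**(F1)** Stirling's formula gives $\mathbb P(V=v)\le Cn^{-d/2}e^{-\kappa|v|/\sqrt n}$. It also gives a lower bound of order $n^{-d/2}$ at the possible values with $|v|=O(\sqrt n)$. The event $|V|>n^{2/3}-1$ therefore contributes $o(1)$ to the mean of any quantity polynomially bounded in $n+|V|$. We call such contributions negligible.

**(F2)** For $\tau\le1$, Doob's inequality and the bound on the drift give
$$\mathbb E\Big[\sup_{s\le\tau}|V(s)-v|\ \Big|\ V(0)=v\Big]\le C(1+\sqrt{n\tau}+\tau|v|).$$

**(F3)** For each fixed $a>0$, the variable
$$W_a(t)=\sup_{0\le s\le t}\{|V(t)-V(s)|-an(t-s)\}$$
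satisfies $\mathbb P(W_a(t)>y)\le Ce^{-\kappa y}$, with constants depending on $a$.

By reversibility, we may look forward from time 0. Fix a small $\epsilon>0$. For $y'\ge\epsilon n$, counting jumps into $\{|V|>y'\}$ and using Poisson tails gives $\mathbb P(\sup_{[0,1]}|V|>y')\le Ce^{-\kappa y'}$. Summing over unit intervals handles all lags above 1, and all lags if $y\ge n$.

In the remaining case, stop when $|V|$ exceeds $\epsilon n$, which has probability at most $Ce^{-\kappa n}$. Until then, the processes $\exp\{\theta(\pm(V_k(s)-V_k(0))-ans/d)\}$ are supermartingales for small $\theta$ and $\epsilon$. The maximal inequality completes the proof.

**(F4)** Consider a core route $p$ in the real or shadow system. While it holds at least $nx^\circ_p/2$ demands, thin its departures to intensity $\nu n$. At other times, generate artificial points at that intensity. A simple counting process with constant intensity is Poisson, by Watanabe's theorem [14]. Call the resulting process $\Pi_p$. By time reversal and the exponential maximal inequality,
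$$U(t)=\max_{p\text{ core}}\ \sup_{0\le s\le t}\{\tfrac34\nu n(t-s)-\Pi_p(s,t]\}$$
satisfies $\mathbb P(U(t)>y)\le Ce^{-\kappa y}$.

Since $U$ increases at rate at most $\nu n$, a union bound over a grid of mesh $1/n$ shows that $\sup_{s\le t}\{CU(s)-an(t-s)\}$ has bounded mean for fixed $a>0$.

**(F5)** Let $\alpha(v)$ be the distance from $v$ to the union of the walls, and let $\beta(v)$ be the distance to the union of their relative boundaries. Truncate both at $\sqrt n$. They are 1-Lipschitz, and $\alpha\le\beta$. For $1\le\bar\alpha\le\bar\beta$, put $G=\{\alpha\le\bar\alpha,\ \beta\le\bar\beta\}$. Then
$$\mathbb E[1+|V|^2/n;\ V\in G]\le C\bar\alpha\bar\beta/n.\tag{8}$$

If $\bar\beta<\sqrt n$, a point of $G$ is within $\bar\alpha$ of a hyperplane and within $\bar\beta$ of a subspace of codimension two, both from finite lists. That subspace has a unit normal orthogonal to the normal of the hyperplane. So $G$ is covered by finitely many intersections of two orthogonal slabs, of half-widths $\bar\alpha$ and $\bar\beta$. Summing (F1) gives (8). If $\bar\alpha<\sqrt n\le\bar\beta$, use one slab. If $\bar\alpha\ge\sqrt n$, the bound is immediate.

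Next, consider disjoint intervals with stopping times as endpoints, each starting with $V\in G$. Let $1\le r\le\min(\bar\alpha,\sqrt n)$. The long-run mean rate of intervals in which $V$ travels distance $r$ from its starting point is at most
$$C\bar\alpha\bar\beta/r^2.\tag{9}$$
Indeed, until that distance is reached, the squared displacement has drift at most $C(n+|V|^2)$, and $V$ stays within $r$ of $G$. Apply Dynkin's formula, sum over the intervals, and use (8) with $2\bar\alpha$ and $2\bar\beta$.

## Appendix C: Proof of Lemma 5

Let $hn\ge1$. Under VP, only an overflow route can exceed its value in $X^0$. When it grows beyond that value, all other routes of the class are full. Its excess at that moment equals the increase of $N_k$ since the reconfiguration.

Measuring time from the reconfiguration, we get $|X(t)-X^0|\le C\sup_{s\le t}|V(s)-V(0)|$. The gap of $X^0$ is $O(1)$, and $\Phi$ is Lipschitz. By (F2), the mean gap is $O(h^{-1/2})=O(\sqrt m)$.

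Let $hn<1$. Never reconfigure, and reserve $\lfloor nx_p^\circ\rfloor$ places on each route. An arrival that finds no place for its class uses overflow without taking a place. Class $k$ is then an Erlang loss system with load $n\rho_k$ and $j=n\rho_k-O(1)$ servers. Its blocking probability is
$$\mathbb P(N_k=j)/\mathbb P(N_k\le j)=O(n^{-1/2}).$$
The mean number of demands without a place is therefore $O(\sqrt n)$. So is the mean of $|X-nx^\circ|$, and hence the mean gap. ∎

## Appendix D: Proof of Lemma 7

*Tracking.* For marginal $p$, the target is nonnegative and does not decrease between resets. Thus $Y_p\le\hat x_p+1$ at all times.

Suppose that $|V(t)|\le n^{2/3}$, and let $p$ be a core route with $Y_p(t)>\hat x_p(t)$. Then $Y_p(t)\ge nx^\circ_p/2$. Let $s\le t$ be the last time at which $p$ was assigned as a shadow route. There is no reset in $(s,t]$, and $Y_p$ does not increase there. So every point of $\Pi_p$ in $(s,t]$ is a departure, and
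$$Y_p(t)-\hat x_p(t)\le1+C|V(t)-V(s)|+\tfrac12\nu n(t-s)-\Pi_p(s,t]\le1+CW_a(t)+U(t)$$
for a small constant $a$. The coordinates of $Y-\hat x$ sum to zero within each class. Therefore
$$|Y(t)-\hat x(t)|\le C(1+W_a(t)+U(t)).\tag{10}$$

*Displaced demands.* Call a demand *displaced* if Step 2 or Step 3 sent it to overflow in place of its shadow route. When $|V|\le n^{2/3}$, the target leaves at least $\kappa\ell$ spare capacity on every link. By (10), the probability that $Y(t)$ leaves less than $\max_{e,p}A_{ep}$ on some link is at most $Ce^{-\kappa\ell}$, plus a negligible term. For large $K$, Step 2 thus displaces demands at mean rate at most $Cn/m=Cf$.

Step 3 displaces at most $C(1+|(AY-nb)^+|)$ demands. At a clock tick this has bounded mean, by (10). At a reset with $|V|\le n^{2/3}$ it is bounded, because $Y\le\hat x+1$. Other resets occur at jumps of $V$ and contribute negligibly. The total displacement rate is therefore at most $Cf$.

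Each displacement ends no later than the demand's departure or the next tick, where any further displacement is counted anew. Its mean duration is at most $C/f$. Hence the mean number of displaced demands is $O(1)$.

*Cost.* By (G2),
$$Q\le c\cdot z-\varphi(V)+C\ell+C|Y-\hat x|+C|X-Y| .$$
Taking means proves the bound. The reconfiguration rate is at most $hn$. ∎

## Appendix E: Proof of Lemma 8

Let $D$ be the linear map that assigns the demand of each class to one fixed core route. Then $BD$ is the identity and $(Dv)_{\mathcal M}=0$. Let $\kappa_1\le1/2$ be a small constant.

A phase starts with a reset at a point $v$. It has a radius $R$ and ends, at the latest, when $|V-v|\ge R$.

*Hold phase.* With $z'$ the least-norm point of $Z(v)$, put
$$z(t)=z'+D(V(t)-v)+KRz^+ .$$
For large $K$ this is feasible, and its error is at most $CR$.

*Follow phase.* Here $v$ lies inside a free cell $\sigma$, and $R=\kappa_1\alpha(v)$. Apply (G4) with $\Lambda=\alpha(v)$, and put $z(t)=z^v+\zeta_\sigma(V(t)-v)$. The error is zero.

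*Ratchet phase.* The data are a cell or wall $\sigma$ that is not hard, a pair $(w,\Lambda)$ as in (G4) with $|v-w|+R\le\kappa_1\Lambda$, and a step length $r\ge\delta$. Step 0 starts at $v^0=v$. Step $i$ ends when $|V-v^i|\ge r$, and the value of $V$ at that time is $v^{i+1}$. Define
$$z^i=z^w+\zeta_\sigma(v^i-w)+2ri\,\eta_\sigma .$$
The phase is *exhausted*, and ends, when $\lceil\kappa_1\Lambda/r\rceil$ steps are complete. By (G4), $z^i\in Z(v^i)$ for every step of the phase. Since $|v^{i+1}-v^i|\le2r$, inequality (6) gives $z^{i+1}_{\mathcal M}\ge z^i_{\mathcal M}$.

Let $\bar z(t)=z^0$ during step 0. During step $i\ge1$, move $\bar z$ along the segment from $z^{i-1}$ to $z^i$ at speed $\kappa n$, and then keep it there. If the step ends before this move is complete, the phase is *aborted*. Put
$$z(t)=\bar z(t)+D(V(t)-B\bar z(t))+Krz^+ .$$
Both $v^{i-1}$ and $v^i$ are within $3r$ of $V(t)$. So $z(t)$ is feasible for large $K$, and its error is at most $Cr$.

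With the speed constant small enough, all three kinds of phase satisfy Definition 6, provided $R,r,\Lambda\le\sqrt n$.

A move takes time at most $Cr/n$. An abort at time $t$ therefore implies $W_a(t-)\ge\delta/2-1$ for a fixed small $a$. By (F3) and Cauchy–Schwarz, aborts occur at rate at most $Cne^{-\kappa\delta}$. This is at most $f/8$ when $K_0$ is large.

To count the other resets, group phases by the dyadic sizes $\bar\alpha,\bar\beta$ of $\alpha(v),\beta(v)$ and apply (9). In cases (i) and (ii), group only by $\bar\alpha$ and take $\bar\beta$ of order $\sqrt n$.

**Case (i).** Put $\alpha_0=\delta^{2/3}n^{1/6}\ge\delta$. If $\alpha(v)<\alpha_0$, hold with $R=\alpha_0$. Otherwise, ratchet in the cell of $v$ with
$$w=v,\qquad\Lambda=\alpha(v),\qquad R=\kappa_1\Lambda,\qquad r=\delta(\sqrt n/\Lambda)^{1/2}\le\Lambda .$$

Hold phases end at rate $O(\sqrt n/\alpha_0)$. By (8), they contribute error $O(\alpha_0^2/\sqrt n)=O(\delta)$.

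Ratchet phases of size $\bar\alpha$ reach their radius at rate $O(\sqrt n/\bar\alpha)$. They complete steps at rate $O(\bar\alpha\sqrt n/r^2)$, and exhaustion takes at least $\kappa\bar\alpha/r$ steps. So they are exhausted at rate
$$O(\sqrt n/r)=O\big((\sqrt n/\delta)(\bar\alpha/\sqrt n)^{1/2}\big).$$
They contribute error $O(r\bar\alpha/\sqrt n)=O(\delta(\bar\alpha/\sqrt n)^{1/2})$. Summing these geometric series over $\bar\alpha$ proves (i).

**Case (ii).** Hold with $R=\delta$ if $\alpha(v)<\delta$, and follow otherwise. Hold phases end at rate $O(\sqrt n/\delta)$. Follow phases of size $\bar\alpha$ end at rate $O(\sqrt n/\bar\alpha)$, and these rates sum to $O(\sqrt n/\delta)$. The error is $O(\delta)$ and vanishes unless $\alpha(V)\le2\delta$. By (8), its mean is $O(\delta^2/\sqrt n)$.

**Case (iii).** Let $K_1$ be large. Use the first of these rules that applies.

- If $\beta(v)\le K_1\delta$, hold with $R=\delta$.
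- If $\alpha(v)\ge\sqrt{\delta\beta(v)}$, follow.
- Otherwise, ratchet along a nearest wall. Let $w$ be its nearest point, and set $\Lambda=\beta(v)/2$, $R=\sqrt{\delta\beta(v)}$ and $r=\delta$.

In the last rule, $|v-w|<R\le\beta(v)/\sqrt{K_1}$. So $w$ is at distance at least $\Lambda$ from the boundary of the wall, and $|v-w|+R\le\kappa_1\Lambda$, as required.

Hold phases end at rate $O(1)$. For a fixed $\bar\beta$, the other rates are as follows.

- Follow phases of size $\bar\alpha$ end at rate $O(\bar\beta/\bar\alpha)$. The sum over $\bar\alpha\ge\kappa\sqrt{\delta\bar\beta}$ is $O(\sqrt{\bar\beta/\delta})$.
- Ratchet phases reach their radius at rate $O(\bar\beta/R)=O(\sqrt{\bar\beta/\delta})$.
- Ratchet phases complete steps at rate $O(R\bar\beta/\delta^2)$, and exhaustion takes at least $\kappa\bar\beta/\delta$ steps. They are exhausted at rate $O(R/\delta)=O(\sqrt{\bar\beta/\delta})$.

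The sum over $\bar\beta$ is $O((\sqrt n/\delta)^{1/2})$. The error is $O(\delta)$ and vanishes unless $\alpha(V)\le C(\delta\sqrt n)^{1/2}$. Inequality (8) gives the stated mean. ∎

## Appendix F: Proof of Lemma 9

For a cell $\sigma$, choose for each class a route $p_k\notin\mathcal M_\sigma$ that avoids $\mathcal T_\sigma$. By (5), $\sum_ku_k\mathbf 1_{p_k}\in Z_\sigma(u)$ for all $u$. Call the other routes *metered*.

**Regular load.** Here $p_k$ is core and avoids $\mathcal T$. Give each metered route $\lfloor nx^\circ_p\rfloor$ places. Give $p_k$ a further $\lfloor n(x^\circ_{p_k}+\epsilon)\rfloor$ places, which is feasible for small $\epsilon$. An arrival takes a metered place if possible, and otherwise a place on $p_k$. If neither exists, it spills to overflow without a place. The policy never reconfigures.

The number of vacant metered places of class $k$ is a birth–death process. Its death rate is $n\lambda_k$, and its birth rate is at most $n\mu_k(\rho_k-x^\circ_{p_k})$. So it has a geometric tail, uniformly in $n$. A spill requires this number plus $V_k$ to exceed $\epsilon n-C$, so the mean number of spilled demands is $o(1)$.

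Thus $X$ is within $O(1)$, in mean, of $nx^\circ+\sum_kV_k\mathbf 1_{p_k}$. That vector costs $n\Phi(\rho)+\varphi(V)\le n\Phi(N/n)$.

**The case $h\ge n^{-1/3}$.** For each class $k$, system (4) gives an optimal response to the loss of one class $k$ demand that is nonnegative on $\mathcal M$. Add $\mathbf 1_{p_k}$ to it, sum over $k$, and rescale. The result is a vector $\eta\in Z_\sigma(0)$ with $\eta_{\mathcal M}\ge0$ and $|\eta|\le\nu/2$, such that $\eta_{p_k}>0$ whenever $p_k$ is marginal.

Reconfigure with period $1/(hn)$. Measure time from the start of a period, let $v=V(0)$, and put $\Lambda=K/h$. If $|v|>n^{2/3}$ or $\alpha(v)<\Lambda$, use VP for this period. By (F2) and (8), such periods contribute at most $Ch^{-1/2}\Lambda/\sqrt n+o(1)=O(1)$ to the mean gap.

*The policy.* In any other period, let $\sigma$ be the cell of $v$. With $z^v$ from (G4), define the quotas
$$q(t)=nx^\circ+z^v+nt\eta .$$
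Install $\lfloor q_p(0)\rfloor$ demands on each metered route, and put the rest on the routes $p_k$. Let $\theta(t)$ be the largest $\theta\le t$ such that $X_p(t)\le q_p(\theta)$ for all metered $p$. An arrival takes a metered route with
$$X_p+1\le\min\{q_p(\theta(t-)),\,q_p(t)\}$$
if there is one, and takes $p_k$ otherwise. This rule keeps $\theta$ well defined and nondecreasing.

Let $H$ count the arrivals and departures in the period. Once that count exceeds $K_2/h$, send all further arrivals to overflow. The variable $H$ is at most twice the number of arrivals plus the number of departures among the initial demands. These are Poisson and binomial variables with means $O(1/h)$. So $\mathbb E[H;H>K_2/h]\le C$ for large $K_2$. The initial gap is $O(1)$ and each event changes it by $O(1)$. Times after the cutoff therefore contribute $O(1)$. Choose $K$ large relative to $K_2$, and consider times before the cutoff.

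*Feasibility.* Links in $\mathcal T_\sigma$ carry only metered routes. Their load is at most that of $q(\theta(t))$, which fits. Every other link starts with slack at least $\kappa\Lambda-C$, which $K_2/h$ arrivals cannot exhaust.

*Cost.* Put $\hat x(t)=q(t)+\sum_k(V_k(t)-v_k)\mathbf 1_{p_k}$. By (G4), $\hat x(t)-nx^\circ\in Z(V(t))$, so $Q\le C|X-\hat x|$. Since $B(X-\hat x)=0$, it suffices to bound each coordinate from above.

A metered route with $\eta_p\ge0$ has $X_p\le q_p(t)$. A metered route with $\eta_p<0$ is core. Looking back to its last admission, as in Appendix D, gives $X_p(t)-q_p(t)\le U(t)$. Only these routes can hold $\theta$ back, so $n(t-\theta(t))\le CU(t)$.

Let $s$ be the last time $p_k$ received a demand, or 0 if there is none. At time $s$, every metered route of the class was within $C(1+U(s))$ of its quota $q_p(s)$. Hence $X_{p_k}(s)-\hat x_{p_k}(s)\le C(1+U(s))$.

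If $p_k$ is marginal, its quota grows at rate $n\eta_{p_k}>0$ after time $s$. If $p_k$ is core and exceeds its target at time $t$, it has lost at least $\Pi_{p_k}(s,t]$ demands, while its quota has fallen by at most $\nu n(t-s)/2$. In both cases, for a small fixed $a$,
$$X_{p_k}(t)-\hat x_{p_k}(t)\le C+U(t)+W_a(t)+\sup_{s\le t}\{CU(s)-an(t-s)\}.$$
The right side has bounded mean by (F3) and (F4). ∎

## Appendix G: Proofs of Lemmas 10 and 11

Fix a policy that meets the budget, and let $g$ be one plus its long-run mean gap. Choose $t$ uniformly in $[0,T]$, independently of everything else. For large $T$, the mean gap at any fixed lag after $t$ is at most $g$. The mean number of reconfigurations in a window $(t,t+\tau]$ is at most $f\tau$.

### Proof of Lemma 10

Let $\sigma$ be the cell or wall in question, and let $j\in\{0,1\}$ be its codimension. An infeasible linear system remains infeasible after a small relaxation. So there are a unit vector $u$ and $\epsilon_1>0$ with the following property.

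- In cases (a) and (c), no $\zeta\in Z_\sigma(u)$ and $\eta\in Z_\sigma(0)$ satisfy $-\epsilon_1\le\zeta_{\mathcal M}\le\eta_{\mathcal M}+\epsilon_1$.
- In case (b), no $\zeta\in Z_\sigma(u)$ satisfies $|\zeta_{\mathcal M}|\le\epsilon_1$.

We choose $\epsilon$ small, and then $\theta$ small. Put $\Delta=\theta\sqrt{n/f}$ in case (a), and $\Delta=\theta\sqrt n/f$ in cases (b) and (c). Let $\tau=\Delta^2/n$. If $\Delta$ is below a fixed constant, the claimed bound is $O(1)$ and holds trivially. We may therefore assume that $\epsilon\Delta$ is large.

*A round trip.* Let $E_0$ be the event that $V(t)$ is within $\epsilon\Delta$ of $\sqrt nv_\sigma+w$ for some $w\in\operatorname{span}\sigma$ with $|w|\le r_0\sqrt n$. By (F1),
$$\mathbb P(E_0)\ge\kappa_\epsilon(\Delta/\sqrt n)^j .$$
Let $E\subseteq E_0$ require also that the increments of $V$ over the next two intervals of length $\tau$ be within $\epsilon\Delta$ of $\Delta u$ and $-\Delta u$, respectively.

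Given a starting point of norm $O(\sqrt n)$, the coordinates of such an increment are independent. Each is a Poisson variable minus an independent binomial variable, with mean $O(\Delta)$ and variance of order $\Delta^2$. The Berry–Esseen theorem gives $\mathbb P(E)\ge\kappa_\epsilon\mathbb P(E_0)$. Here $\kappa_\epsilon$ does not depend on $\theta$.

*Exceptional events.* Consider the window $(t,t+2\tau]$.

- $B_1$: the gap exceeds $\epsilon\Delta$ at $t$, $t+\tau$ or $t+2\tau$. We have $\mathbb P(B_1)\le3g/(\epsilon\Delta)$.
- $B_2$: the window contains a reconfiguration. We have $\mathbb P(B_2)\le2f\Delta^2/n$.
- $B_3$: $E_0$ holds and more than $\epsilon\Delta$ demands depart from marginal routes. By (G6), their intensity is at most $C(|V|+Q)$. With (F2), this gives
$$\mathbb P(B_3)\le\frac{C\tau(\sqrt n\,\mathbb P(E_0)+g)}{\epsilon\Delta}\le\frac C\epsilon\Big(\theta\,\mathbb P(E_0)+\frac g\Delta\Big).$$
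- $B_4$, used only in case (b): the process $S=\min(\|X_{\mathcal M}\|_1,K\sqrt n)$ has total variation above $\epsilon\Delta$ in the window. A reconfiguration lowers $S$ by at most $K\sqrt n$, and departures lower it at rate $O(\sqrt n)$. Since $S$ is bounded, its long-run mean variation per unit time is $O(f\sqrt n)$. Hence $\mathbb P(B_4)\le C\theta/\epsilon$.

*These events cover $E$.* Suppose that $E$ occurs and none of them does. By (7) and (G1), the vectors $X(t+i\tau)-nx^\circ-\sqrt nz_\sigma$, for $i=0,1,2$, are within $C\epsilon\Delta$ of points
$$\zeta^0\in Z_\sigma(w),\qquad\zeta^1\in Z_\sigma(w+\Delta u),\qquad\zeta^2\in Z_\sigma(w).$$
By (G3),
$$\zeta=(\zeta^1-\zeta^0)/\Delta\in Z_\sigma(u),\qquad\eta=(\zeta^2-\zeta^0)/\Delta\in Z_\sigma(0).$$
No marginal flow falls by more than $\epsilon\Delta$ in the window. Thus $-C\epsilon\le\zeta_{\mathcal M}\le\eta_{\mathcal M}+C\epsilon$. For small $\epsilon$, this is a contradiction in cases (a) and (c).

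In case (b), (G6) gives $\|X_{\mathcal M}(t+2\tau)\|_1\le C\sqrt n$. Since few demands left marginal routes, $\|X_{\mathcal M}\|_1<K\sqrt n$ throughout the window, for large $K$. Each change of $X_{\mathcal M}$ then changes $S$ by one. Since $B_4$ fails, $|\zeta_{\mathcal M}|\le C\epsilon$, which is again a contradiction.

*Conclusion.* In cases (a) and (b), $\mathbb P(B_2)\le2\theta^2$, while $\mathbb P(E)\ge\kappa_\epsilon^2$. In case (c), $\mathbb P(B_2)\le2\theta^2/f$, while $\mathbb P(E)\ge\kappa_\epsilon^2\theta/f$. For small $\theta$, the union bound therefore gives
$$\mathbb P(E)\le\tfrac12\mathbb P(E)+Cg/(\epsilon\Delta).$$
Hence $g\ge\kappa\Delta(\Delta/\sqrt n)^j$, which is the claim in each case. ∎

### Proof of Lemma 11

Let class $k$ be captive in the cell $\sigma$, and put
$$G_1=\sum_{e\in\mathcal T_\sigma}(nb-AX)_e,\qquad G_2=\sum_{p\in\mathcal M_\sigma}X_p .$$
The event $|V(t)-\sqrt nv_\sigma|\le r_0\sqrt n$ has probability at least $\kappa$. On it, (5) and (7) give $G_1+G_2\le CQ$. Let $L=\lceil Kg\rceil$. For large $K$, this event holds together with $G_1+G_2\le L$ with probability at least $\kappa/2$.

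Choose an integer $J\asymp L$ such that $J$ demands using links of $\mathcal T_\sigma$ occupy more than $L$ units there in total. If $J>n$, then $g\ge\kappa n$ and we are done.

Otherwise, given such a state, the next $J/n$ time units contain exactly $J$ class $k$ arrivals, and no other arrival or departure, with probability at least
$$e^{-CJ}(\lambda_kJ)^J/J!\ \ge\ e^{-C'J}.$$
During such a burst, either the policy reconfigures or it places an arrival on a route of $\mathcal M_\sigma$. The first such placement raises $\min(G_2,L+1)$ by one.

This capped process falls by at most $L+1$ at each reconfiguration, and departures lower it at rate $O(L)$. So it increases at long-run mean rate $O(Lf)$. It follows that
$$\kappa e^{-C'J}\le CLf\,J/n .$$
Thus $m\le CL^2e^{CL}$. Since $g\ge1$, we obtain $g\ge\kappa\log(2+m)$. ∎

## References

[1] A. Destounis, S. Paris, L. Maggi, G. S. Paschos, and J. Leguay, "Minimum cost SDN routing with reconfiguration frequency constraints," *IEEE/ACM Trans. Netw.*, 2018, doi:10.1109/TNET.2018.2845463.

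[2] K.-T. Foerster, S. Schmid, and S. Vissicchio, "Survey of consistent software-defined network updates," arXiv:1609.02305.

[3] D. Sanvito, I. Filippini, A. Capone, S. Paris, and J. Leguay, "Adaptive robust traffic engineering in software defined networks," arXiv:1712.05651.

[4] B. Jaumard, N. P. Tran, and J. Momo Ziazet, "Segment routing traffic engineering with time-based reconfiguration constraints," arXiv:2610.04759, 2026.

[5] N. Mhaisen and G. Iosifidis, "Dynamic regret in online convex optimization with indicator switching costs," arXiv:2609.30556, 2026.

[6] F. P. Kelly, "Loss networks," *Ann. Appl. Probab.*, vol. 1, no. 3, pp. 319–378, 1991.

[7] P. J. Hunt and C. N. Laws, "Optimization via trunk reservation in single resource loss systems under heavy traffic," *Ann. Appl. Probab.*, vol. 7, no. 4, pp. 1058–1079, 1997.

[8] X. Xie, I. Gurvich, and S. Küçükyavuz, "Dynamic allocation of reusable resources: Logarithmic regret in overloaded networks," *Oper. Res.*, pp. 2097–2124, 2025, doi:10.1287/opre.2022.0429.

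[9] R. L. Bray, "The lookahead required to bound costs in the overloaded loss network is $\Theta(\log(N)/N)$," arXiv:2601.14538, 2026.

[10] S. L. Bell and R. J. Williams, "Dynamic scheduling of a system with two parallel servers in heavy traffic with resource pooling: Asymptotic optimality of a threshold policy," *Ann. Appl. Probab.*, vol. 11, no. 3, pp. 608–649, 2001.

[11] G. Iyengar and K. Sigman, "Exponential penalty function control of loss networks," *Ann. Appl. Probab.*, vol. 14, no. 4, 2004.

[12] K. J. Åström and B. M. Bernhardsson, "Comparison of Riemann and Lebesgue sampling for first order stochastic systems," in *Proc. IEEE CDC*, 2002.

[13] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, vol. 49, pp. 263–265, 1952.

[14] P. Brémaud, *Point Processes and Queues: Martingale Dynamics*. New York, NY, USA: Springer, 1981.
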